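# PosSLP-Hardness of the Exact Convex Cost Flow Problem for Every Smooth Nonquadratic Cost

Claude

*Autonomous unpublished manuscript*

Flows of minimum separable convex cost can be approximated in polynomial time, and for quadratic costs an approximation can be rounded to the exact optimum. We study exact solution beyond the quadratic case. Fix any closed convex function $\varphi$ which, on some open interval, is four times continuously differentiable and is not a polynomial of degree at most two. We prove that deciding which of two arcs carries more flow at the optimum is at least as hard as PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. This holds even if every arc has the same cost $\varphi$, there is one source and one sink, and the demand is written in unary. Conversely, for strictly convex piecewise polynomial costs with rational data and finite bounds, such comparisons can be decided in polynomial time with a PosSLP oracle. For a fixed cost of the latter kind, the problem is therefore polynomial if all pieces are quadratic, and equivalent to PosSLP otherwise. In particular, finding the direction of the minimum $\ell_3$-norm flow on an edge of an unweighted graph is equivalent to PosSLP.

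## 1 INTRODUCTION

Consider a directed graph $G=(N,A)$ with $m$ arcs, incidence matrix $E$ and supply vector $b$. Given a convex cost $c_a$ and bounds $l_a,u_a$ on every arc, the convex cost flow problem is

$$\mathrm{P}:\quad \text{minimize}\ \sum_{a\in A}c_a(x_a)\quad\text{subject to}\quad Ex=b,\quad l_a\le x_a\le u_a\ \ (a\in A).$$

We put $c_a=+\infty$ outside $[l_a,u_a]$, and call $\Gamma_a=\{(x,\theta)\mid\theta\in\partial c_a(x)\}$ the kilter diagram of $a$. A potential $\pi$ gives the arc $a=(i,j)$ the tension $\theta_a=\pi_j-\pi_i$. In all the instances below, a flow is optimal exactly when some potential puts every $(x_a,\theta_a)$ on $\Gamma_a$ [17].

For quadratic costs, Minoux [14] solved P exactly in polynomial time, by scaling followed by rounding. Végh [20] gave a strongly polynomial algorithm, and Cui, Li and Miao [6] treated general constraint matrices.

For other convex costs, an optimal integer flow can be found in polynomial time [12, 15], but the known polynomial algorithms for the continuous problem are approximate [5, 10, 12]. Our starting point is the paper of Higashikubo, Fukushima and Ibaraki [10]. They extend Minoux's scaling method to smooth convex costs and test it on cubic costs, but they recover the exact optimum only in the quadratic case.

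With cubic costs the optimum may be irrational. One can still ask exact questions about it, for instance whether a road is used at equilibrium, or which way the water runs in a pipe. Hochbaum [11] ruled out strongly polynomial approximation in an algebraic model, but that result does not address these decision problems. For general convex polynomials of degree at least four, Slot, Steurer and Wiedmer [18] give a polynomial approximation algorithm and list the complexity of exact decision as unknown.

A straight-line program starts from the constant 1, and each instruction adds, subtracts or multiplies two earlier numbers. PosSLP asks whether the last number is positive. Allender et al. [1] showed that it captures polynomial time with exact unit-cost arithmetic. It lies in the counting hierarchy [1, 13], and to our knowledge it is not known to be in NP. Semidefinite feasibility [19] and problems on Nash equilibria [8] are PosSLP-hard, and exact comparison of extinction probabilities of branching processes is equivalent to PosSLP [7]. In those problems products of variables occur in the constraints. In P the constraints only express conservation, and each cost involves one variable.

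Here we show that networks of identical arcs can nevertheless carry out arbitrary arithmetic. Fix a lower semicontinuous convex function $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$, whose domain expresses any bounds, and consider the following problem.

**CMP($\varphi$).** Given a directed graph, nodes $s,t$, an integer $Q$ in unary, and arcs $e,f$, send $Q$ units from $s$ to $t$ so as to minimize $\sum_a\varphi(x_a)$. Assuming that there is a unique optimum $x^*$, decide whether $x^*_e>x^*_f$.

We prove that CMP($\varphi$) is PosSLP-hard under the following condition.

**(S)** On some open interval, $\varphi$ is finite, four times continuously differentiable, and not a polynomial of degree at most two.

This covers $|x|^\nu$ for $\nu>1$, $\nu\ne2$, the entropy $x\log x$, the queueing delay $x/(1-x)$, and the costs arising from nonaffine polynomial travel times. We also prove a matching upper bound for strictly convex piecewise polynomial costs with rational data. Hardness always refers to polynomial many-one reductions, and equivalence to polynomial Turing reductions.

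Computing with doubly exponentially small numbers is an idea from earlier reductions such as [8]. The wiring of our multiplier is the parity gadget of Cai, Fürer and Immerman [4]. The upper bound uses proximity as in [12], Végh's alternation of scaling with trial solutions [20], and Newton's method in exact arithmetic as in [1, 7].

Section 2 constructs the network and derives its equations. Section 3 proves the hardness results. Section 4 gives the upper bound and the resulting dichotomy, and section 5 discusses their limits.

## 2 A NETWORK FOR A STRAIGHT-LINE PROGRAM

In this section and the next, $\varphi$ satisfies (S). Fix a rational $\xi\ne0$ in the interval of (S) with $\varphi'''(\xi)\ne0$. Then $\varphi''(\xi)>0$, since otherwise $\varphi''$ would change sign. Near $\xi$, the function $\varphi'$ has a three times continuously differentiable inverse $\gamma$. Its first two derivatives at $\varphi'(\xi)$ are

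$$\gamma_1=1/\varphi''(\xi)>0,\qquad \gamma_2=-\varphi'''(\xi)/\varphi''(\xi)^3\ne0 .$$

Constants in $O(\cdot)$ depend only on $\varphi$ and $\xi$.

Take a straight-line program. Replacing its output $v$ by $2v-1$, we may assume that the output is nonzero. Let $k$ be the resulting number of instructions, and let $h\ge2k+6$.

**Lemma 1.** *In time polynomial in $h$, one can construct registers $p$ with integer values $v_p$, arranged in levels $0,\dots,h+k$, with the following properties.*

(1) *Each of the levels $0,\dots,h$ has two registers, both of value 1. On levels $1,\dots,h$, each register is defined as the product of the two registers of the preceding level.*

(2) *On a level $j>h$, each $v_p$ is defined as a sum of one or two terms $\pm v_qv_r$, where $q,r$ are distinct registers of level $j-1$.*

(3) *A register $o$ of the last level holds the output, and $|v_p|\le2^{2^k}$ for all $p$.*

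*Proof.* Level $h+i$ holds two copies of 1 and two copies of each of the first $i$ results. A number $v$ is carried forward as $v\cdot1$, a sum or difference is formed as $v\cdot1\pm v'\cdot1$, and a product as $v\cdot v'$. The two copies allow us to choose distinct registers in every term. By induction, the first $i$ results have absolute value at most $2^{2^i}$. □

Each term $\pm v_qv_r$ in the definition of $v_p$ gives a *triple* $T=\{p,q,r\}$, with the sign $\varepsilon_T$ of that term. Different terms count as different triples. The *degree* of a register is the number of triples containing it. We raise all degrees to their maximum $D$ by adding triples of sign $+1$, each made of one existing register and two new *dummy* registers. Dummy registers have degree 1 and belong to no level.

The network has node set $\{s\}\cup L\cup R\cup\{t\}$.

- For each register $p$, the set $L$ contains two nodes $p^+$ and $p^-$.
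- For each triple $T=\{p,q,r\}$, the set $R$ contains the four nodes $(T,\sigma)$ with $\sigma\in\{\pm1\}^T$ and $\sigma_p\sigma_q\sigma_r=\varepsilon_T$.
- We add *plain* nodes, at least one on each side, so that $|L|=|R|=w$ and $w$ exceeds a sufficiently large constant depending on $\varphi$ and $\xi$.

Note that $D\le w$. Define an $L\times R$ matrix $B$ by

$$B_{p^\pm,(T,\sigma)}=\pm\sigma_p\quad\text{for } p\in T,$$

with all other entries zero. Every row and every column of $B$ sums to zero. Put $\tau_{p^\pm}=\pm1$ for the two registers $p$ of level 0, and $\tau_i=0$ for all other $i\in L$.

Let $H$ be $w^8$ times the denominator of $\xi$. For $i\in L$ and $j\in R$, the network has

$$Hw+\tau_i\ \text{ arcs } (s,i),\qquad H(1+B_{ij})\ \text{ arcs }(i,j),\qquad Hw\ \text{ arcs }(j,t).$$

All $3Hw^2$ arcs have cost $\varphi$, and the demand is $Q=Hw^2\xi$. Without the numbers $\tau_i$, the optimal flow would be $\xi$ on every arc. The computation will take place in the disturbance that they cause.

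**Lemma 2.** *The network has a unique optimal flow $x^*$, and $x_a^*=\xi+O(1/H)$ for all $a$.*

*Proof.* Put $\tilde\varphi(x)=\varphi(x)-\varphi(\xi)-\varphi'(\xi)(x-\xi)$. This function is convex, nonnegative, and comparable to $(x-\xi)^2$ near $\xi$. Every feasible flow has $\sum_ax_a=3Q=\sum_a\xi$, so it is equivalent to minimize $\sum_a\tilde\varphi(x_a)$.

Send $Hw\xi/(Hw+\tau_i)$ on each arc $(s,i)$, and $\xi$ on all other arcs. This flow is feasible, and $\sum_a\tilde\varphi(x_a)=O(1/H)$. The sublevel sets are compact, so an optimum $x^*$ exists. By averaging, we may take it to be equal on parallel arcs.

Every class of parallel arcs has at least $H$ members. Hence $\tilde\varphi(x_a^*)=O(1/H^2)$, which gives the estimate. Since $\varphi$ is strictly convex near $\xi$, no segment of optimal flows can start at $x^*$, and so $x^*$ is unique. □

Let $\pi$ be an optimal potential, so that $x_a^*=\gamma(\theta_a)$. Choose plain nodes $i_0\in L$ and $j_0\in R$, and put

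$$y_i=\pi_{i_0}-\pi_i\quad(i\in L),\qquad y_j=\pi_j-\pi_{j_0}\quad(j\in R).$$

By Lemma 2 these numbers are $O(1/H)$. For each register $p$ write

$$y_{p^\pm}=C_p\pm Y_p .$$

We call $Y_p$ the *signal* of $p$. Let $\mu_p$ be the largest absolute value of a signal in a triple containing $p$. The next lemma shows that each triple acts as a multiplier. The error is a factor of each product rather than an additive term, and this is what allows very small signals to survive.

**Lemma 3.** *Dummy registers have signal zero. There is a number $\lambda$, with the sign of $\varphi'''(\xi)$ and with $|\lambda|\le1/(4w)$, such that every other register $p$ satisfies*

$$Y_p=\lambda\sum_{T=\{p,q,r\}}\varepsilon_T(1+e_{p,T})Y_qY_r+s_p,\qquad |e_{p,T}|\le w^3\mu_p. \tag{2.1}$$

*Here $|s_p|\ge1/(Hw^2)$ on level 0, and $s_p=0$ on all other levels.*

*Proof.* We first write down the conservation equations. Put

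$$\psi_s(v)=\gamma(\pi_{i_0}-\pi_s+v),\quad \psi(v)=\gamma(\pi_{j_0}-\pi_{i_0}+v),\quad \psi_t(v)=\gamma(\pi_t-\pi_{j_0}+v).$$

The arcs $(s,i)$, $(i,j)$ and $(j,t)$ carry $\psi_s(-y_i)$, $\psi(y_i+y_j)$ and $\psi_t(-y_j)$, respectively. Regarding the $y_i,y_j$ as fixed numbers, define two functions of one variable,

$$F_L(v)=\frac1w\sum_{j\in R}\psi(v+y_j)-\psi_s(-v),\qquad F_R(v)=\frac1w\sum_{i\in L}\psi(v+y_i)-\psi_t(-v).$$

After division by $Hw$, conservation at $i\in L$ and at $j\in R$ reads

$$F_L(y_i)+\frac1w\sum_{j}B_{ij}\psi(y_i+y_j)=\frac{\tau_i\psi_s(-y_i)}{Hw}, \tag{2.2}$$

$$F_R(y_j)+\frac1w\sum_{i}B_{ij}\psi(y_i+y_j)=0. \tag{2.3}$$

The equations at $i_0$ and $j_0$ give $F_L(0)=F_R(0)=0$. On a neighborhood of 0 that depends only on $\varphi$ and $\xi$, the first three derivatives of all these functions are $O(1)$. Up to errors $O(1/H)$, we have

$$\psi'(0)=\gamma_1,\quad\psi''(0)=\gamma_2,\quad F_L'(0)=F_R'(0)=2\gamma_1,\quad F_R''(0)=0. \tag{2.4}$$

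Next we eliminate the nodes of $R$. For small $C,V\in\mathbb R^3$, let $Z=Z(C,V)$ be the small root of

$$F_R(Z)+\frac1w\sum_{l=1}^3\bigl[\psi(C_l+V_l+Z)-\psi(C_l-V_l+Z)\bigr]=0, \tag{2.5}$$

and put

$$\Psi(C,V)=\tfrac12\bigl[\psi(C_1+V_1+Z)+\psi(C_1-V_1+Z)\bigr].$$

Near the origin, the $Z$-derivative of the left side of (2.5) is bounded below by a positive constant. By the implicit function theorem, $Z$ and $\Psi$ are defined on a neighborhood depending only on $\varphi$ and $\xi$, and their derivatives up to order three are $O(1)$.

Let subscripts on $Z$ and $\Psi$ denote derivatives with respect to $V$ at $C=V=0$. Differentiating (2.5) once and then twice gives

$$Z_l=\zeta:=-\frac{2\psi'(0)}{wF_R'(0)},\qquad F_R'(0)Z_{23}+F_R''(0)\zeta^2+\frac4w\psi''(0)\zeta=0 .$$

Hence $\Psi_1=\psi'(0)\zeta=O(1/w)$, and by (2.4),

$$\Psi_{23}=\psi''(0)\zeta^2+\psi'(0)Z_{23}=\zeta^2\left(3\psi''(0)-\frac{\psi'(0)F_R''(0)}{F_R'(0)}\right)=\frac{3\gamma_2+O(1/H)}{w^2}. \tag{2.6}$$

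Now fix a register $p$, and order each triple containing it as $T=(p,q,r)$. Write $C_T=(C_p,C_q,C_r)$ and $\sigma Y_T=(\sigma_pY_p,\sigma_qY_q,\sigma_rY_r)$. Equation (2.3) at $(T,\sigma)$ says precisely that

$$y_{(T,\sigma)}=Z(C_T,\sigma Y_T).$$

Add the equations (2.2) at $p^+$ and $p^-$. The two rows of $B$ are opposite, as are the two values of $\tau$, and each row has at most $4w$ nonzero entries. We obtain $F_L(C_p)=O(|Y_p|)$. Thus, for every register,

$$C_p=O(|Y_p|). \tag{2.7}$$

Half the difference of the same two equations is

$$\frac{F_L(C_p+Y_p)-F_L(C_p-Y_p)}2+\frac1w\sum_{T\ni p}\ \sum_{\sigma_p\sigma_q\sigma_r=\varepsilon_T}\sigma_p\Psi(C_T,\sigma Y_T)=\bar s_p, \tag{2.8}$$

where $\bar s_p=(\xi+O(1/H))/(Hw)$ on level 0, and $\bar s_p=0$ otherwise.

The indicator of the condition on $\sigma$ is $(1+\varepsilon_T\sigma_p\sigma_q\sigma_r)/2$. So the inner sum equals

$$\frac12\sum_{\sigma\in\{\pm1\}^3}\sigma_p\Psi(C_T,\sigma Y_T)+\frac{\varepsilon_T}2\sum_{\sigma\in\{\pm1\}^3}\sigma_q\sigma_r\Psi(C_T,\sigma Y_T).$$

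The first sum consists of four differences in $V_1$. The second consists of two mixed differences in $V_2$ and $V_3$. Write them as integrals of $\partial\Psi/\partial V_1$ and of $\partial^2\Psi/\partial V_2\partial V_3$. By (2.7), the integrands are evaluated within $O(\mu_p)$ of the origin. Therefore the inner sum is

$$4\bigl(\Psi_1+O(\mu_p)\bigr)Y_p+4\varepsilon_T\bigl(\Psi_{23}+O(\mu_p)\bigr)Y_qY_r .$$

Likewise the first term of (2.8) is $(F_L'(0)+O(\mu_p))Y_p$. If $p$ has degree $D_p$, then (2.8) becomes

$$\bigl(\alpha_p+O(\mu_p)\bigr)Y_p+\frac4w\sum_{T\ni p}\varepsilon_T\bigl(\Psi_{23}+O(\mu_p)\bigr)Y_qY_r=\bar s_p, \tag{2.9}$$

where $\alpha_p=F_L'(0)+4D_p\Psi_1/w=2\gamma_1+O(1/w)$.

For the two dummies $q,r$ of a triple, (2.9) gives $|Y_q|=O(1/H)|Y_r|$ and $|Y_r|=O(1/H)|Y_q|$. Hence both signals vanish.

All other registers have degree $D$, and so they have exactly the same $\alpha_p=\alpha$. Put $\lambda=-4\Psi_{23}/(w\alpha)$. By (2.6), $\lambda=O(w^{-3})$, and its sign is that of $-\gamma_2$, which is that of $\varphi'''(\xi)$. Dividing (2.9) by the coefficient of $Y_p$ gives (2.1), with $e_{p,T}=O(w^2\mu_p)$ and with $|s_p|$ of order $1/(Hw)$ on level 0. The stated bounds follow because $w$ is large. □

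## 3 HARDNESS OF THE EXACT PROBLEM

The sum in (2.1) contains both the triples that define $p$ and those that use $p$ as an input. We now show that this feedback and the errors $e_{p,T}$ are too small to change the answer, even when the program has massive cancellation.

**Lemma 4.** *The signal $Y_o$ has the sign of $\varphi'''(\xi)v_o$, and $0<|Y_o|\le2^{-2^h}$.*

*Proof.* Let $M_j$ be the largest $|Y_p|$ on level $j$, and let $M_{h+k+1}=0$. All signals are $O(1/H)$, so $M_j\le w^{-7}$ and $|e_{p,T}|\le1$. For $j\ge1$, (2.1) and $D\le w$ give

$$M_j\le\tfrac12\max\{M_{j-1}^2,\ M_jM_{j+1}\}.$$

It follows that $M_j\le M_{j-1}^2$, and hence $M_j\le2^{-2^j}$. This proves the upper bound on $|Y_o|$.

Put $\beta_j=\sqrt{M_{j-1}}<1/3$. For $p$ on level $j\ge1$ we have $\mu_p\le M_{j-1}$, so $|e_{p,T}|\le\beta_j$. Collecting the feedback into one term $f_p$, we obtain

$$Y_p=\lambda\sum_{T\text{ defines }p}\varepsilon_T(1+e_{p,T})Y_qY_r+f_p,\qquad|f_p|\le\beta_jM_j. \tag{3.1}$$

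Both signals on level 0 are nonzero, since the sum in (2.1) contributes $O(H^{-2})<|s_p|$.

Let $1\le j\le h$, and suppose that the two signals $Y_q,Y_r$ on level $j-1$ are nonzero. Put $\eta_j=\lambda Y_qY_r$. By (3.1), $M_j\le(1+\beta_j)|\eta_j|+\beta_jM_j$, so $M_j\le2|\eta_j|$. Both registers $p$ of level $j$ therefore satisfy

$$|Y_p-\eta_j|\le3\beta_j|\eta_j|<|\eta_j|. \tag{3.2}$$

In particular their signals are nonzero, and by induction (3.2) holds for all $j=1,\dots,h$.

For $j>h$ define $\eta_j=\lambda\eta_{j-1}^2$. For $p$ on a level $j\ge h$, put $X_p=Y_p/\eta_j$, and let $\delta_j$ be the largest $|X_p-v_p|$ on that level. Let $\beta=\beta_h$ and $W=2^{2^{k+1}}$. Then $\delta_h\le3\beta$ by (3.2), and $|v_p|+1\le W$ for all $p$.

Suppose that $j>h$ and $\delta_{j-1}\le1$, so that $|X_q|\le W$ on level $j-1$. Dividing (3.1) by $\eta_j$ gives

$$X_p=\sum_{T\text{ defines }p}\varepsilon_T(1+e_{p,T})X_qX_r+f_p/\eta_j .$$

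The sum has at most two terms, and $\beta_j\le\beta$. Hence on level $j$ we have $|X_p|\le2(1+\beta)W^2/(1-\beta)\le4W^2$, and

$$\delta_j\le2(2W\delta_{j-1}+\beta W^2)+4\beta W^2=4W\delta_{j-1}+6\beta W^2 .$$

It follows that $\delta_{h+i}\le3\beta(6W^2)^i$ as long as these bounds stay below 1. They do so for all $i\le k$, because

$$\beta\le2^{-2^{h-2}}\le2^{-2^{2k+4}},\qquad 3(6W^2)^k\le2^{\,2+k2^{k+3}}<2^{2^{2k+4}} .$$

Thus $|X_o-v_o|<1$. Since $v_o$ is a nonzero integer, $X_o$ has its sign. Finally, $\eta_{h+k}$ has the sign of $\lambda$, which is that of $\varphi'''(\xi)$. □

The main theorem follows.

**Theorem 1.** *If $\varphi$ satisfies (S), then CMP($\varphi$) is PosSLP-hard. This holds even for simple acyclic graphs in which every path from $s$ to $t$ has six arcs.*

*Proof.* Build the network with $h=2k+6$ and with the least admissible $w$. Its size and $|Q|$ are polynomial in $k$, and its optimum is unique by Lemma 2.

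An arc $(s,o^\pm)$ carries $\psi_s(-C_o\mp Y_o)$, and $\psi_s$ is strictly increasing. So an arc $(s,o^-)$ carries more than an arc $(s,o^+)$ if $Y_o>0$, and less if $Y_o<0$. Name these arcs $e,f$ in this order if $\varphi'''(\xi)>0$, and in the opposite order otherwise. By Lemma 4, $x_e^*>x_f^*$ if and only if $v_o>0$.

Subdividing every arc once makes the graph simple. It doubles the objective and leaves the optimal flow unchanged. □

For power costs, it is already hard to decide the sign of the flow on one arc.

**Theorem 2.** (1) *Fix a real $\nu>1$, $\nu\ne2$. Given a simple connected unweighted undirected graph, nodes $s,t$ and an edge $\{i,j\}$, it is PosSLP-hard to decide whether the unit $s$–$t$ flow of minimum $\ell_\nu$ norm runs from $i$ to $j$ on that edge.*

(2) *For instances of P with $c_a(x)=x^3$, $l_a=0$, and integer data in unary, it is PosSLP-hard to decide whether $x_e^*>0$.*

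(3) *There are instances as in (2), with $m$ arbitrarily large, in which $0<x_e^*\le2^{-2^{\Omega(m^{1/10})}}$.*

*Proof.* Take $\xi=1$. For (1), use the subdivided network with $\varphi(x)=|x|^\nu$. Directions of flow do not depend on the positive demand, by homogeneity. For (2) and (3), use the original network with cost $x^3$ and bounds $[0,Q]$.

Let $(x,\pi)$ be optimal for this network. Add one more arc $e$, with the same cost and bounds, between $o^+$ and $o^-$, and put $x_e=0$. By Lemma 4 we can orient $e$, knowing only the sign of $\varphi'''(1)$, so that its tension $\theta_e$ under $\pi$ has the sign of $v_o$.

Let $(x',\pi')$ be optimal for the enlarged network. Since $x'-x$ is a circulation,

$$\sum_a(x'_a-x_a)(\theta'_a-\theta_a)=0 .$$

The terms with $a\ne e$ are nonnegative, because kilter diagrams are monotone. Hence $x'_e(\theta'_e-\theta_e)\le0$. There are three cases.

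- If $x'_e>0$, then $\theta_e\ge\theta'_e\ge\varphi'(x'_e)>0$.
- If $x'_e<0$, which can occur only in (1), then likewise $\theta_e<0$.
- If $x'_e=0$, then $x'=x$. The old network is connected and its tensions are determined by its flows, so $\theta_e=\theta'_e\le0$.

Thus $x'_e>0$ if and only if $v_o>0$, which proves (1) and (2).

For (3), fix a program with positive output and let $h$ grow. Then $w=O(h)$ and $m=O(h^{10})$, while $0<3(x'_e)^2\le\theta_e=2|Y_o|\le2^{1-2^h}$. □

The construction also applies to matrix scaling, which is the transportation problem with entropy costs.

**Theorem 3.** *Suppose we are given a matrix with entries in $\{0,1,2\}$, and positive rational row and column sums that can be attained by scaling its rows and columns. Comparing two entries of the scaled matrix is PosSLP-hard.*

*Proof.* Take $\varphi(x)=x\log x-x$ and $\xi=1$. Delete $s$ and $t$. Give $i\in L$ the supply $Hw+\tau_i$, and give $j\in R$ the demand $Hw$.

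In the proof of Lemma 2, use the flow that equals $1+\tau_i/H$ on the arcs $(i,j_0)$ and 1 elsewhere. The conclusion is unchanged, and the arcs at $i_0$ and $j_0$ show that all $y_i,y_j$ are $O(1/H)$.

Equations (2.2) and (2.3) now hold with $\psi_s=\psi_t=1$. The last two relations of (2.4) become $F_L'(0)=F_R'(0)=\gamma_1$ and $F_R''(0)=\gamma_2$. Hence $\alpha_p=\gamma_1+O(1/w)$, and the computation in (2.6) gives $\Psi_{23}=(8\gamma_2+O(1/H))/w^2$. These have the same signs and orders as before, so Lemmas 3 and 4 remain valid.

The total flow from $i$ to $j$, divided by $H$, is $(1+B_{ij})\exp(\pi_j-\pi_i)$. This is the scaling of the matrix $(1+B_{ij})$ to row sums $w+\tau_i/H$ and column sums $w$. Comparing its entries $(o^+,j_0)$ and $(o^-,j_0)$ gives the sign of $Y_o$. □

## 4 AN EXACT ALGORITHM WITH A POSSLP ORACLE

In this section P is feasible, and $b,l,u$ are rational with $|l_a|,|u_a|\le U$, where $U\ge1$. Each $c_a$ is continuous, strictly convex and piecewise polynomial on $[l_a,u_a]$, with rational breakpoints and coefficients. All degrees are at most $d$, where $d\ge2$, and exponents are written in unary. We denote the unique optimum by $x^*$, the tensions of an optimal potential by $\theta^*$, and the maximum norm by $\|\cdot\|$.

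An *operation* is an exact addition, subtraction, multiplication, division or comparison. We use four known results.

**(A)** A decision problem on binary inputs that is solvable with polynomially many operations on rational numbers is solvable in polynomial time with a PosSLP oracle [1].

**(B)** A linear minimum cost flow problem can be solved with a number of operations polynomial in the size of the graph [9].

**(C)** If a polynomial of degree $d$ has all its complex zeros within radius $R_0$, then all of them can be approximated within $\epsilon<R_0/4$ in a number of operations polynomial in $d$ and $\log\log(R_0/\epsilon)$ [16].

**(D)** Consider an existential formula over the reals with one free variable and $n$ quantified variables, whose polynomials have degree at most $d$ and integer coefficients of at most $\ell$ bits. It is equivalent to a quantifier-free formula whose polynomials have degree $d^{O(n)}$ and integer coefficients of $\ell d^{O(n)}$ bits [2, Chapter 14].

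Call a vector $z$ with $Ez=b$ *$\delta$-close* if there are a potential and numbers $z'_a$ such that $(z'_a,\theta_a)\in\Gamma_a$ and $|z'_a-z_a|\le\delta$ for all $a$. The following is a form of the standard proximity argument [12, 20].

**Lemma 5.** *If $z$ is $\delta$-close, then $\|z-x^*\|\le m\delta$. The same holds for problems in which some arcs have fixed flow, or have a strictly convex quadratic cost and no bounds.*

*Proof.* Decompose $z-x^*$ into at most $m$ cycle flows that agree with it in sign. If $\|z-x^*\|>m\delta$, one of them has value greater than $\delta$. On its forward arcs $z'_a>x_a^*$, so $\theta_a>\theta_a^*$ by strict convexity. On its backward arcs $\theta_a<\theta_a^*$. This is impossible, since both tensions have signed sum zero around the cycle. □

Fix an integer $J\ge2$ and put $\epsilon=2U\cdot2^{-J}$. We need accuracy of order $\epsilon$ with a number of operations polynomial in $\log J$. The algorithm has three subroutines.

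*Error estimate.* The condition that $z$ is $\delta$-close restricts each $\theta_a$ to an explicit closed interval, possibly empty or unbounded. It can therefore be tested by a shortest path computation. By binary search on $j$, with powers computed by repeated squaring, find the least $\delta\in\{2U\cdot2^{-j}\mid0\le j\le J\}$ for which the test succeeds. Put $\operatorname{err}(z)=m\delta$, or $\operatorname{err}(z)=\infty$ if there is no such $\delta$. Since $z$ is always $\|z-x^*\|$-close, Lemma 5 gives

$$\|z-x^*\|\le\operatorname{err}(z)\le2m\max\{\|z-x^*\|,\epsilon\}, \tag{4.1}$$

where the second inequality assumes $\|z-x^*\|\le2U$.

*Scaling step.* Suppose that $\|z-x^*\|\le\Delta$. Restrict each arc to $[l_a,u_a]\cap[z_a-\Delta,z_a+\Delta]$, which leaves $x^*$ optimal. Divide this interval into $4m$ equal cells, interpolate $c_a$ linearly, and solve the resulting problem by (B). Every chord slope is a subgradient at some point of its cell. Hence the solution $\bar z$ is $\Delta/(2m)$-close for the restricted problem, and $\|\bar z-x^*\|\le\Delta/2$.

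*Newton step.* Let $S_a$ consist of $l_a$, $u_a$, the breakpoints, and the real parts of all zeros of the second and third derivatives of the pieces of $c_a$. Derivatives that vanish identically are ignored. By (C), we compute in advance an approximation within $\epsilon$ to every point of $S_a$.

Suppose that $\|z-x^*\|\le\Delta$ and $\Delta\ge\epsilon$. Call an arc $a$ *near* if some computed point $r_a$ satisfies $|z_a-r_a|\le2\Delta$, and choose one such point. Call it *far* otherwise. On a far arc, no point of $S_a$ lies within $\Delta$ of $z_a$. So $z_a$ and $x^*_a$ are interior to the same piece, and $c_a''(z_a)>0$.

First find $y$ minimizing $\sum_{a\text{ near}}(y_a-r_a)^2$ subject to $Ey=b$. Then fix each near arc at $y_a$. On each far arc, drop the bounds and replace $c_a$ by its quadratic Taylor polynomial at $z_a$. Let $\hat z$ be the optimum of this model problem. Both minimizations amount to solving linear equations.

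We call the numbers $|x_a^*-r|$, for $a\in A$ and $r\in S_a$, the *gaps*. They are used only in the analysis.

**Lemma 6.** *Let $\sigma\ge0$, $\sigma+\epsilon\le\Delta$ and $\rho\ge8d^2\Delta$. If every gap is at most $\sigma$ or at least $\rho$, then*

$$\|\hat z-x^*\|\le8m^2d^2\left(\sigma+\epsilon+\Delta^2/\rho\right).$$

*Proof.* On a near arc, $r_a$ approximates a point whose gap is at most $3\Delta+\epsilon<\rho$. That gap is therefore at most $\sigma$, and $|x_a^*-r_a|\le\sigma+\epsilon$. In the near coordinates, $y$ is the orthogonal projection of $(r_a)$ onto an affine space containing $(x^*_a)$. Hence $|y_a-x_a^*|\le\sqrt m(\sigma+\epsilon)$ on near arcs.

On a far arc all gaps are at least $\rho$, since a gap at most $\sigma$ would make the arc near. Let $x$ lie between $z_a$ and $x_a^*$. On $[x-\rho/2,x+\rho/2]$, the function $c_a''$ is a positive monotone polynomial. On one half of this interval its maximum is $c_a''(x)$. Markov's inequality on that half gives

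$$|c_a'''(x)|\le4d^2c_a''(x)/\rho .$$

Integrating the logarithmic derivative, we get $|c_a''(x)/c_a''(z_a)-1|\le8d^2\Delta/\rho$. Integrating once more gives

$$\left|\frac{c_a'(x_a^*)-c_a'(z_a)}{c_a''(z_a)}-(x_a^*-z_a)\right|\le\frac{8d^2\Delta^2}{\rho}.$$

The left side is the horizontal distance from $(x_a^*,\theta^*_a)$ to the kilter diagram of the model. On a near arc that diagram is the vertical line $x=y_a$. Thus $x^*$ is $\delta$-close for the model, with $\delta=\max\{\sqrt m(\sigma+\epsilon),\,8d^2\Delta^2/\rho\}$. Now apply Lemma 5 to the model. □

Put $\kappa=64m^3d^2$.

**Algorithm 1.**

(a) Find a feasible flow $z^{(0)}$. Set $\Delta_0:=2U$ and $k:=0$.

(b) If $\Delta_k\le\kappa\epsilon$, return $z^{(k)}$. Otherwise compute $\bar z$ and $\hat z$ from $(z^{(k)},\Delta_k)$.

(c) If $\operatorname{err}(\hat z)<\Delta_k/2$, set $(z^{(k+1)},\Delta_{k+1}):=(\hat z,\operatorname{err}(\hat z))$. Otherwise set $(z^{(k+1)},\Delta_{k+1}):=(\bar z,\Delta_k/2)$. Increase $k$ by one and go to (b).

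**Lemma 7.** *Algorithm 1 returns a vector within $\kappa\epsilon$ of $x^*$, using a number of operations polynomial in the input length and $\log J$.*

*Proof.* By construction, $\|z^{(k)}-x^*\|\le\Delta_k$ and $\Delta_{k+1}\le\Delta_k/2$. Each iteration takes polynomially many operations, so it remains to count iterations.

Call iteration $k$ *critical* if some gap lies in $(\Delta_{k+1}/\kappa,\ \kappa\Delta_k)$. If one gap makes both $k$ and $k'>k$ critical, then $2^{k'-k-1}\le\Delta_{k+1}/\Delta_{k'}<\kappa^2$. Hence there are $O(\log\kappa\sum_a|S_a|)$ critical iterations.

Consider a run of consecutive noncritical iterations beginning at $k_0$, excluding the last iteration of the algorithm. Let $k$ belong to this run. The intervals of successive iterations overlap, so no gap lies strictly between

$$\sigma=\Delta_{k+1}/\kappa\quad\text{and}\quad\rho=\kappa\Delta_{k_0}.$$

Also $\epsilon<\Delta_{k+1}/\kappa$. Lemma 6 and (4.1) give

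$$\Delta_{k+1}\le\frac\kappa4\left(\sigma+\epsilon+\frac{\Delta_k^2}\rho\right)\le\frac{\Delta_{k+1}}2+\frac{\Delta_k^2}{4\Delta_{k_0}}.$$

(If $\|\hat z-x^*\|>2U$, the first inequality follows directly from Lemma 6 and $\Delta_{k+1}\le2U$.) Therefore

$$\Delta_{k+1}/\Delta_{k_0}\le\tfrac12(\Delta_k/\Delta_{k_0})^2 .$$

After $j$ iterations of the run, this ratio is at most $2^{1-2^j}$. It remains above $\epsilon/(2U)=2^{-J}$, so the run has length at most $\log_2(J+1)$. □

**Theorem 4.** *Let P satisfy the assumptions of this section, and let $q$ be a rational polynomial in the flows, given by its monomials with exponents in unary. Then the sign of $q(x^*)$, including equality to zero, can be computed in polynomial time with a PosSLP oracle. The minimum cost can be compared with a rational number in the same way.*

*Proof.* Let $\ell$ be the input length. The number $q(x^*)$ is the only $\omega$ for which there exist $x,\pi$ with $Ex=b$, $(x_a,\theta_a)\in\Gamma_a$ for all $a$, and $\omega=q(x)$. This is an existential formula of polynomial size.

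A quantifier-free formula defining a single point contains a nonzero polynomial that vanishes there. By (D) and Cauchy's bound on roots, there is a constant $c$ such that either $q(x^*)=0$ or

$$|q(x^*)|\ge\omega_0:=2^{-2^{\ell^c}} .$$

We compute $\omega_0$ by repeated squaring.

On $[-U-1,U+1]^m$, the polynomial $q$ has Lipschitz constant $2^{\ell^{O(1)}}$. Hence, for a suitable $J=2^{\ell^{O(1)}}$, Algorithm 1 returns $z$ with $|q(z)-q(x^*)|<\omega_0/2$. Comparing $q(z)$ with $\pm\omega_0/2$ gives the sign. By Lemma 7 this takes polynomially many operations, and (A) applies.

For the last assertion, first compare each $x_a^*$ with the breakpoints of $c_a$. The minimum cost is then a known polynomial in $x^*$. □

Together with section 3, this gives the dichotomy.

**Theorem 5.** (1) *Let $\varphi$ be continuous, strictly convex and piecewise polynomial on a bounded closed interval, with rational data, and $+\infty$ outside it. If all pieces are quadratic, CMP($\varphi$) is solvable in polynomial time. Otherwise it is equivalent to PosSLP.*

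(2) *The problem of Theorem 2(2), and that of Theorem 2(1) for each integer $\nu\ge3$, are equivalent to PosSLP.*

(3) *Fix a travel time function that is a polynomial of degree at least two with nonnegative rational coefficients. In networks with one origin, one destination and this travel time on every link, comparing two link flows at the Wardrop equilibrium is equivalent to PosSLP.*

*Proof.* If all pieces are quadratic, replace each arc by parallel arcs, one for each piece, and apply [20]. Otherwise (S) holds, and (1) follows from Theorems 1 and 4.

In (3), the equilibrium is the minimum cost flow for the integral of the travel time [3], and this cost satisfies (S). So hardness in (2) and (3) follows from Theorems 2 and 1. In both cases the cost increases strictly with $|x|$, so the optimal flow has no cycle and is bounded by the demand. We may therefore impose finite bounds and apply Theorem 4. □

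## 5 CONCLUDING REMARKS

The rounding argument of [10, 14] for quadratic costs needs only polynomially many digits of the optimum. Theorem 2(3) shows, with no complexity assumption, that this fails for the cubic costs tested in [10]. A method whose iterates are multiples of $2^{-k}$ needs $k\ge2^{\Omega(m^{1/10})}$ even to approximate every positive optimal flow within a factor of two.

By Theorem 5, a polynomial time method of any kind can identify the used arcs for cubic costs if and only if PosSLP is solvable in polynomial time. The corresponding integer problem, by contrast, is polynomial [15].

Three questions remain open here. We have not proved hardness of comparing the minimum cost with a rational number; for that problem we have only the upper bound. Our networks have large degrees, so the planar and bounded degree cases are not covered. Finally, the upper bound is proved only for strictly convex piecewise polynomial costs, whereas hardness holds under (S).
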